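\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Universality result for mean field games with critical congestion on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that mean field games on graphs in which running costs depend only on the mass at the player's own node generate general monotone forward-backward systems. We use quadratic congestion with Lions' critical exponent $2$, which satisfies Gu\'eant's uniqueness criterion. First, consider a continuous, strictly monotone system on $N$ states that conserves mass and involves only differences of values. Its solutions in a compact set of states with positive masses are uniformly approximated by the equilibria of such a game on $4N+2$ nodes, with the same terminal payoff. Second, every spatially homogeneous, Lipschitz, strongly monotone first-order extended mean field game is, on a compact set of states with positive density, \emph{exactly} the effective system of such a game on a periodic graph with $d+3$ nodes per cell. The closure of the set of effective laws consists of all continuous monotone laws with nonnegative density. This fails for every exponent below $2$, and without congestion the closure consists exactly of the variational laws.
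\end{abstract}

\section*{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe an equilibrium between many small players by a backward equation for the value function and a forward equation for the distribution. Individual optimization ties the two equations together: the Hamiltonian is convex and the drift is its gradient. The usual proof of uniqueness uses this tie only through one inequality, monotonicity. Part of the theory has therefore been developed for monotone systems in which no player appears. We ask whether these systems are really more general than games.

Three lines of research lead to this question.

The first is about congestion. Lions \cite{Lions} gave a uniqueness condition for Hamiltonians that depend on the local density. For the cost $\frac12(\kappa+m)^\alpha|v|^2$ it reads $\alpha\le2$ (see also Achdou and Porretta \cite{AP}). Games with finitely many states were studied by Gomes, Mohr and Souza \cite{GMS}. Gu\'eant \cite{G} treated congestion on arbitrary directed graphs, proving existence and giving a matrix criterion for uniqueness. Another uniqueness result for non-separable Hamiltonians was recently obtained in \cite{CDF}.

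The second is about abstract systems $\dot u+G(u,m)=0$, $\dot m=F(u,m)$ with $(F,G)$ monotone. They are the characteristics of the finite state master equations of \cite{Lions,BLL,LLS} and, as noted in \cite{LLS}, they are more general than the systems arising from games on the same state space. Examples are the models of \cite{GLL,GMWZ}, where the mobility on an edge depends on the masses at both ends. Particular systems have their own interpretation in terms of control or games, but we know of none for a general pair $(F,G)$.

The third is about large scale limits. Cesaroni, Dirr and Marchi \cite{CDM} and Lions and Souganidis \cite{LS1} found that the homogenized limit of a game need not have the form of a game. Lions and Souganidis \cite{LS2} introduced \emph{extended} mean field games, in which the flux is related to the Hamiltonian only by a monotonicity condition, and Mu\~noz \cite{Mu} constructed classical solutions. Variational problems on periodic graphs are homogenized in \cite{GKMP}. To our knowledge, the extended systems that come from games have not been identified.

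The goal of this paper is to show that, once the graph may be chosen, monotonicity is the only trace left by individual optimization. The games we build satisfy the criterion of \cite{G}, and their running costs are local.

Theorem \ref{finite} concerns continuous, strictly monotone systems on $N$ states that conserve mass and are invariant under the addition of a constant to $u$. On compact sets of states with positive masses, they are approximated by games on a fixed graph with $4N+2$ nodes. Arbitrary non-local running interactions of this kind thus emerge from local congestion. The terminal payoff is kept as it is given.

Theorem \ref{exact} concerns first-order extended systems with no explicit dependence on time or space. If such a system is Lipschitz and strongly monotone on a compact set of states with positive density, it coincides there with the effective system of a game on a fixed periodic graph. Its $C^2$ solutions with values in the interior of that set are limits of equilibria.

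Theorem \ref{closure} determines the closure of the set of effective laws, with critical congestion and without congestion. It also shows that no exponent $\alpha<2$ gives all monotone laws, whatever the periodic graph.

The construction combines two known ideas with one observation on congestion. A monotone map can be described by a convex function and an antisymmetric pairing, as in the representations of Krauss \cite{Kr} and Fitzpatrick \cite{Fi}. In circuit theory, antisymmetric parts are supplied by a lossless element, Tellegen's gyrator \cite{Te}. The observation is that a node with critical congestion, crossed by a large flux, is an almost perfect gyrator (Lemma \ref{gyr}). In spirit, our results are analogues of the closure theorem of Camar-Eddine and Seppecher \cite{CS} for diffusion functionals and of the Sonnenschein--Mantel--Debreu theorem \cite{De} on aggregate demand.

Section 1 presents the games and the a priori estimates. Section 2 describes the three kinds of nodes we use. Sections 3 and 4 deal with finite and periodic graphs. Section 5 is devoted to the role of the exponent.

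\section{Mean field games with local congestion}

\subsection{Notations}

Let $\cN$ and $\cE$ be the nodes and the edges of a finite directed graph. An edge $e$ goes from $e^-$ to $e^+$, and $\cE(i)\neq\emptyset$ is the set of edges leaving $i$. For $U\in\R^\cN$ and $J\in\R^\cE$ we write
$$(\nabla U)_e=U_{e^+}-U_{e^-},\qquad(\nabla^*J)_i=\sum_{e^+=i}J_e-\sum_{e^-=i}J_e,$$
so that $J\cdot\nabla U=\nabla^*J\cdot U$. We call $J$ a \emph{circulation} if $\nabla^*J=0$. A vector is \emph{positive} if all its entries are $>0$. A strongly connected graph carries a positive circulation, obtained by adding cycles.

Dots denote time derivatives. Primes always denote a second value of a quantity, and $\delta\varphi=\varphi-\varphi'$.

A player at node $i$ chooses jump rates $\lambda\in\R_+^{\cE(i)}$. If the mass at $i$ is $\mu\ge0$, the player pays $\cL(i,\lambda,\mu)$ and earns $f(i,\mu)$ per unit of time. The Hamiltonian is
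$$\cH(i,q,\mu)=\sup_{\lambda\ge0}\ \lambda\cdot q-\cL(i,\lambda,\mu).$$
We drop $i$ when only one node is involved.

\begin{Definition}[Local games]
The data $(\cL,f)$ form a local game if the following holds at each node.
\begin{itemize}
\item[(A1)] $\cL$ is continuous, bounded below and strictly convex in $\lambda$, and $\cL/|\lambda|\to+\infty$ as $|\lambda|\to\infty$, uniformly in $\mu$.
\item[(A2)] $f$ is continuous, strictly decreasing, and tends to $-\infty$ at infinity.
\item[(A3)] For all $(q,\mu)$ and $(q',\mu')$,
$$\big(\mu\nabla_q\cH(q,\mu)-\mu'\nabla_q\cH(q',\mu')\big)\cdot\delta q-\big(\cH(q,\mu)-\cH(q',\mu')\big)\,\delta\mu\ge0.$$
\end{itemize}
For $\alpha\in[0,2]$, the game has exponent $\alpha$ if its costs have the form
\begin{equation}\label{cost}
\cL(i,\lambda,\mu)=\tfrac12(\kappa_i+\mu)^\alpha|B_i\lambda|^2+\ell_i(\lambda),
\end{equation}
where $\kappa_i>0$, $B_i$ is a matrix, possibly zero, and $\ell_i$ is convex.
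\end{Definition}

Under (A1), $\cH$ and $\nabla_q\cH$ are continuous and $\nabla_q\cH$ is the unique maximizer. Lemma \ref{two} shows that (A3) is automatic for the costs \eqref{cost}. Games of exponent $0$ are those without congestion.

\emph{Remark 1: (A3) is the integrated form of the criterion $M\ge0$ of \cite[Theorem 2]{G}. Indeed, for $C^2$ local Hamiltonians, $M$ splits into one block per node, and this block is the symmetric part of the Jacobian matrix of $(\mu,q)\mapsto(-\cH,\mu\nabla_q\cH)$. We use the integrated form because our Hamiltonians need not be $C^2$.}

\subsection{Mean field game equations}

An equilibrium is a $C^1$ solution on $[0,T]$ of
\begin{equation}\label{mfg}
\dot u_i+\cH(i,q_i,m_i)+f(i,m_i)=0,\qquad \dot m=\nabla^*J,\qquad q=\nabla u,\qquad J_i=m_i\nabla_q\cH(i,q_i,m_i),
\end{equation}
with $m(0)\ge0$ given and $u(T)=g(m(T))$. Here $q_i$ and $J_i$ are the restrictions of $q$ and $J$ to $\cE(i)$. The terminal payoff $g$ is always continuous and \emph{monotone}, meaning $(g(\mu)-g(\mu'))\cdot\delta\mu\le0$.

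By \cite[Theorem 1]{G}, an equilibrium exists when the data are continuous and the costs are strictly convex and superlinear. The normalizations made there ($\cL\ge0$ and unit mass) are obtained by adding a constant to $\cL$ and $f$ and by rescaling the masses.

\begin{Definition}[States]
A state is a pair $\zeta=(s,q)$, $\sigma=(m,J)$ of elements of $\R^\cN\times\R^\cE$ such that, at each node,
\begin{equation}\label{state}
m_i\ge0,\qquad J_i=m_i\nabla_q\cH(i,q_i,m_i),\qquad \nu_i:=-s_i-\cH(i,q_i,m_i)-f(i,m_i)\ge0,\qquad m_i\nu_i=0.
\end{equation}
\end{Definition}

The set of states is closed. An equilibrium gives a state at each time, with $s=\dot u$.

\begin{Lemma}\label{basic}
Consider a local game and a compact set $S$ of positive vectors in $\R^\cN\times\R^\cE$. There are constants $c,C>0$ such that, for all states and all $\bar\sigma\in S$:
\begin{itemize}
\item[(i)] $\delta\sigma\cdot\delta\zeta\ge0$, and equality implies $\sigma=\sigma'$;
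\item[(ii)] $\sigma\cdot\zeta\ge R|\sigma|-C_R$ for every $R\ge0$, with $C_R$ independent of the state;
\item[(iii)] $\bar\sigma\cdot\zeta\le\sigma\cdot\zeta+C(1+|\sigma|)$;
\item[(iv)] $c|\zeta|+\sigma\cdot\zeta\le4(\sigma-\bar\sigma)\cdot\zeta+C$.
\end{itemize}
\end{Lemma}

\textit{Proof:}

(i) The contribution of a node is the left-hand side of (A3) plus $-\delta f\,\delta m+\nu m'+\nu'm$. It is nonnegative. If it vanishes, then $m=m'$ by (A2). If moreover $m>0$, the optimal rates satisfy $\delta\lambda\cdot\delta q=0$, and $\lambda=\lambda'$ by strict convexity.

(ii) We have $\sigma\cdot\zeta=\sum_im_i(\cL(i,\lambda_i,m_i)-f(i,m_i))$, and we apply (A1) and (A2).

(iii) Choose a subgradient $\bar q_i$ of $\cL(i,\cdot,\bar m_i)$ at $\bar J_i/\bar m_i$, and define $\bar s_i$ by $\bar\nu_i=0$. This gives a state $(\bar\zeta,\bar\sigma)$ with $\bar\zeta$ bounded on $S$. We then apply (i).

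(iv) For a small $r>0$, the vectors $2\bar\sigma+r\zeta/|\zeta|$ (with $0/0=0$) stay in a compact set of positive vectors. Applying (iii) to them gives
$$r|\zeta|+\sigma\cdot\zeta\le2(\sigma-\bar\sigma)\cdot\zeta+C(1+|\sigma|).$$
By (ii), the last term is at most $\frac12\sigma\cdot\zeta$ plus a constant.\qed

For two equilibria we have $\frac{d}{dt}(\delta m\cdot\delta u)=\delta\sigma\cdot\delta\zeta$. As in \cite{G}, (i) therefore gives uniqueness of $m$, and the comparison principle \cite[Lemma 1]{G} gives uniqueness of $u$.

\begin{Lemma}[A priori estimates]\label{apriori}
Let $(\zeta^\eps,\sigma^\eps)$ be measurable maps, each of them bounded, from a finite measure space to the states of a fixed local game. Let $\bar\sigma^\eps$ take values in a fixed compact set of positive vectors. If $\int(\sigma^\eps-\bar\sigma^\eps)\cdot\zeta^\eps$ is bounded above, then $\zeta^\eps$ and $\sigma^\eps$ are bounded in $L^1$. Moreover, $\sigma^\eps$ and the componentwise positive part $\zeta^\eps_+$ are equi-integrable.
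\end{Lemma}

\textit{Proof:}

By (iv) and (ii), $\zeta^\eps$ and $\sigma^\eps\cdot\zeta^\eps$ are bounded in $L^1$. Then (ii), with $R$ arbitrary, gives the claims on $\sigma^\eps$. Now apply (iii) to the vector whose entries are $R$ where $\zeta^\eps>0$ and $1$ elsewhere. We get
$$R|\zeta^\eps_+|_1\le|\zeta^\eps|_1+\sigma^\eps\cdot\zeta^\eps+C_R(1+|\sigma^\eps|).$$
Since $R$ is arbitrary, $\zeta^\eps_+$ is equi-integrable.\qed

\section{Three kinds of nodes}

In this section we work at a single node. To two solutions of \eqref{state} at this node we associate
$$P=m\,\delta s+J\cdot\delta q.$$
The sum of $P$ over all nodes is $\sigma\cdot\delta\zeta$.

\begin{Lemma}\label{two}
Consider a node with a cost \eqref{cost} satisfying (A1) and a payoff satisfying (A2). Put $\lambda=\nabla_q\cH(q,m)$ and
$$\rho=(\kappa+m)^{\alpha/2},\qquad a=\frac m\rho,\qquad j=\rho B\lambda,\qquad w=\frac{|j|^2}2,\qquad\Phi=\int_0^mf-mf(m),$$
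$$Q=a\Big((w+w')\,\delta\rho+\frac{\rho'}2|\delta j|^2\Big).$$
Then (A3) holds, and
\begin{equation}\label{PQ}
P\ \ge\ Q-m\,\delta f\ \ge\ Q+\delta\Phi.
\end{equation}
The first inequality is an equality if $m'>0$ and $\delta\ell=(q'-\rho'^2B^TB\lambda')\cdot\delta\lambda$. If $f$ is Lipschitz, the gap in the second one is at most $\frac12\mathrm{Lip}(f)(\delta m)^2$.
\end{Lemma}

\textit{Proof:}

From \eqref{state} and $\cH=\lambda\cdot q-\cL$ we get
$$P=m\big(\cL(\lambda,m)-\cL(\lambda',m')-q'\cdot\delta\lambda\big)-m\,\delta f+m\nu'.$$
The vector $q'-\rho'^2B^TB\lambda'$ is a subgradient of $\ell$ at $\lambda'$, relative to the orthant. Hence the first term is at least
$$\frac m2\big(\rho^2|B\lambda|^2+\rho'^2|B\lambda'|^2-2\rho'^2B\lambda\cdot B\lambda'\big)=a\big(\rho(w+w')-\rho'\,j\cdot j'\big)=Q.$$
Next, $-m\,\delta f-\delta\Phi=\int_{m'}^m(f(m')-f(\mu))\,d\mu\ge0$. This proves the claims on \eqref{PQ}.

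Let $Q'$ be obtained from $Q$ by exchanging the two states. Take $\nu=\nu'=0$ and add the first inequality in \eqref{PQ} to the exchanged one. We find that the left-hand side of (A3) is at least
\begin{equation}\label{QQ}
Q+Q'=(w+w')\,\delta a\,\delta\rho+\tfrac12(a\rho'+a'\rho)|\delta j|^2.
\end{equation}
This is nonnegative, because $\rho$ and $a$ are nondecreasing in $m$ when $0\le\alpha\le2$.\qed

We now let the state depend on a parameter $\xi$ in a compact subset $K$ of a Euclidean space. A \emph{family} at a node is a Lipschitz map $\xi\mapsto(s,q,m,J)$ that solves \eqref{state}, with $m$ and $J$ positive. The cost and the payoff of the node do not depend on $\xi$. Unprimed and primed quantities are evaluated at $\xi$ and $\xi'$.

We write $[\eta]$ for any function on $K\times K$ of the form $\delta E+R$, with $E$ Lipschitz on $K$ and $|R|\le\eta|\delta\xi|^2$. No bound on the size of $E$ is required.

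The simplest node is a \emph{fixed-rate node}. It has one outgoing edge and
$$\cL(\lambda)=\Gamma|\lambda-r|+(\lambda-r)^2,\qquad f(\mu)=\Lambda(b-\mu),\qquad r,\Lambda>0.$$
We always take $\Gamma\ge\max_K|q|$, so that $\lambda=r$ and $\cH=rq$. For $m>0$, the equations \eqref{state} and the value of $P$ are then
\begin{equation}\label{fixed}
s+rq=\Lambda(m-b),\qquad J=rm,\qquad P=\delta\Big(\frac\Lambda2m^2\Big)+\frac\Lambda2(\delta m)^2.
\end{equation}
We can obtain $P=[\eta]$ in two ways. If $m$ is prescribed, we take $\Lambda$ small. If $s+rq$ is prescribed and $b>0$, we take $\Lambda$ large, and $m$ is then close to $b$.

The second kind of node is the only one with congestion.

\begin{Lemma}[Congested node]\label{gyr}
Let $s,\pi,z$ be real Lipschitz functions on $K$ with $z>0$. Let $r,\eta>0$ and $y=s+r\pi$. There are a node of exponent $2$ with two outgoing edges and a family at this node, with the given $s$, such that
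$$q_2-q_1=\pi,\qquad J_2=rm,\qquad|m-z|\le\eta,\qquad P=yz'-y'z+[\eta].$$
\end{Lemma}

\textit{Proof:}

Let $c$ be large, $\kappa=c^{-2}$, $\Gamma=\max_K|\pi|$ and $\psi(\mu)=\mu-\kappa\log(1+\mu/\kappa)$. We take
$$\cL(\lambda,\mu)=\tfrac12(\kappa+\mu)^2(\lambda_1+\lambda_2)^2+\Gamma|\lambda_2-r|+(\lambda_2-r)^2,\qquad f(\mu)=-c-\kappa\psi(\mu).$$
These data satisfy (A1) and (A2). Define
$$m=\psi^{-1}(z),\qquad w=c+\kappa z-y,\qquad j=\sqrt{2w},$$
$$\lambda_1=\frac j{\kappa+m}-r,\qquad\lambda_2=r,\qquad q_1=(\kappa+m)j,\qquad q_2=q_1+\pi,\qquad J=m\lambda.$$
We have $m\ge z$. As $c\to\infty$, $m\to z$ uniformly, the Lipschitz constants of $m$ and $w$ stay bounded, and $\lambda_1\to+\infty$.

The vector $q$ is a subgradient of $\cL(\cdot,m)$ at $\lambda$. Hence $\nabla_q\cH=\lambda$ and $\cH=w+r\pi$, so that $s+\cH+f=0$. We have thus defined a family.

Since $\delta\lambda_2=0$, the first inequality in \eqref{PQ} is an equality. As $\mathrm{Lip}(f)\le\kappa$, we get
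$$P=a(w+w')\,\delta m+\frac{a(\kappa+m')}2(\delta j)^2+\delta\Phi+O(\kappa)|\delta\xi|^2,\qquad a=\frac m{\kappa+m}.$$
Here $(\delta j)^2=4(\delta w)^2/(j+j')^2=O(1/c)|\delta\xi|^2$. The number $a$ is the derivative of $\psi$ at $m$, and the second derivative of $\psi$ is $O(\kappa)$ on $[\min z,\infty)$. Therefore $a\,\delta m=\delta z+O(\kappa)|\delta\xi|^2$. Since $\kappa w=O(1/c)$,
$$P=(w+w')\,\delta z+\delta\Phi+O(1/c)|\delta\xi|^2.$$
Finally, $(w+w')\,\delta z=\delta(2cz+\kappa z^2-yz)+yz'-y'z$. It remains to take $c$ large.\qed

The third kind of node is a hub without congestion. It comes with a fixed-rate node whose role is to absorb the terms $\delta E$.

\begin{Lemma}[Hub]\label{hub}
Let $s,M,E:K\to\R$ and $y,Y:K\to\R^D$ be Lipschitz, with $M$ and $Y$ positive. Assume that, for some $\gamma>0$,
\begin{equation}\label{cyc}
M\,\delta s+Y\cdot\delta y\ge\delta E+\gamma|\delta\xi|^2\qquad\text{on }K\times K.
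\end{equation}
Consider a node $0$ with $D$ outgoing edges and one more edge to a node $*$, whose only outgoing edge returns to $0$. There are data without congestion and families at $0$ and $*$ such that:
\begin{itemize}
\item $s_0=s_*=s$ and $m_0+m_*=M$;
\item $(q,J)=(y,Y)$ on the $D$ given edges;
\item the two edges between $0$ and $*$ carry the same $J$ and opposite values of $q$.
\end{itemize}
\end{Lemma}

\textit{Proof:}

Let $b=\frac12\min M$, fix $\theta>0$ with $\theta\,\mathrm{Lip}(M)^2\le\gamma/2$, and let $\Lambda$ be large. We define $m_*$ by
\begin{equation}\label{split}
m_*^2+\frac\theta\Lambda(M-m_*)^2=b^2+\frac{2E}\Lambda.
\end{equation}
By the implicit function theorem, the root near $b$ is a smooth function of $(1/\Lambda,M,E)$, equal to $b$ when $1/\Lambda=0$. Hence $m_*-b$ and $\mathrm{Lip}(m_*)$ are $O(1/\Lambda)$.

Node $*$ is the fixed-rate node with parameters $r=1$, $\Lambda$, $b$, and with $q_*=\Lambda(m_*-b)-s$. At node $0$ we put
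$$m_0=M-m_*>0,\qquad q=(y,-q_*),\qquad J=(Y,m_*),\qquad f(\mu)=-\theta\mu.$$
Then $P_0+P_*=M\,\delta s+Y\cdot\delta y$. By \eqref{cyc}, \eqref{fixed} and \eqref{split}, for $\Lambda$ large,
$$P_0\ge\delta\Big(\frac\theta2m_0^2\Big)+\big(\gamma-O(1/\Lambda)\big)|\delta\xi|^2\ge\theta m_0\,\delta m_0+\frac\gamma2|\delta\xi|^2.$$
Put $\lambda=J/m_0$ and $h=\theta m_0-s$, and divide by $m_0$. Since $\lambda$ is Lipschitz, there is $\vartheta>0$ such that
\begin{equation}\label{breg}
\lambda\cdot\delta q-\delta h\ge\vartheta|\delta\lambda|^2.
\end{equation}
We now use the classical formula for convex interpolation and define the cost of the hub by
$$\cL(\hat\lambda)=\max_{\xi'\in K}\ \Big(\hat\lambda\cdot q(\xi')-h(\xi')+\vartheta|\hat\lambda-\lambda(\xi')|^2\Big).$$
This function is finite and strongly convex, so it satisfies (A1). For each $\xi$ we have $\cL(\hat\lambda)\ge\hat\lambda\cdot q(\xi)-h(\xi)$, and \eqref{breg} shows that equality holds at $\hat\lambda=\lambda(\xi)$. Therefore $\cH(q(\xi))=h(\xi)$ and $\nabla_q\cH(q(\xi))=\lambda(\xi)$, which gives \eqref{state}.\qed

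\section{Universality result on finite graphs}

Let $F,G:\R^N\times(0,\infty)^N\to\R^N$ be continuous. We consider the system
\begin{equation}\label{abs}
\dot u+G(u,m)=0,\qquad\dot m=F(u,m),\qquad u(T)=g(m(T)),
\end{equation}
where $g:\R_+^N\to\R^N$ is continuous and monotone. We assume two properties that \eqref{mfg} always has: $\sum_iF_i=0$, and $F$ and $G$ are unchanged when the same constant is added to all the $u_i$.

Let $\Pi$ be the orthogonal projection onto $\{\sum_iv_i=0\}$ and let $X=\Pi\R^N\times(0,\infty)^N$. The system is \emph{strictly monotone} if, for distinct points $\xi=(v,\mu)$ and $\xi'=(v',\mu')$ of $X$,
$$\mathcal D(\xi,\xi'):=\delta F\cdot\delta v-\delta G\cdot\delta\mu>0.$$

The graph $\mathcal G_N$ has the following $4N+2$ nodes.
\begin{itemize}
\item The main nodes $1,\dots,N$. Node $i$ has one edge, to node $N+i$.
\item The relays $N+1,\dots,2N$. Each has one edge, to the hub.
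\item The congested nodes $\hat k$, $1\le k\le2N$. Node $\hat k$ has a first edge to the hub and a second edge to $k$.
\item The hub $0$, with an edge to every other node, and the node $*$, with one edge to the hub.
\end{itemize}
Nodes other than the main ones are called auxiliary.

\begin{Theorem}[Finite graphs]\label{finite}
Assume that \eqref{abs} is strictly monotone. Let $T,\tau>0$ and let $K_0\subset X$ be compact. There are a local game of exponent $2$ on $\mathcal G_N$ and a number $m_{\rm aux}>0$ with the following property.

Let $(u,m)$ be any $C^1$ solution of \eqref{abs} such that $(\Pi u,m)$ stays in $K_0$. Start the game with masses $m(0)$ at the main nodes and $m_{\rm aux}$ at each auxiliary node. Take the terminal payoff $g$, as a function of the masses of the main nodes, at the main nodes, and $0$ elsewhere. Then the values and masses $(u^\sharp,m^\sharp)$ of the unique equilibrium at the main nodes satisfy
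$$|u^\sharp(t)-u(t)|+|m^\sharp(t)-m(t)|\le\tau\qquad\text{for all }t\in[0,T],$$
and the total mass at the auxiliary nodes never exceeds $\tau$.
\end{Theorem}

\textit{Proof:}

\emph{Step 1: constants.} Choose $r_0>0$ so small that the closed $3r_0$-neighborhood $K$ of $K_0$ in $\Pi\R^N\times\R^N$ lies in $X$. We also require that $2r_0$, $|g(\mu)-g(\mu')|$ and $T|G(\xi)-G(\xi')|$ be at most $\tau/8$ whenever $\xi\in K_0$ and $|\delta\xi|\le2r_0$. Put
$$c_0=\min\{\mathcal D(\xi,\xi'):\xi\in K_0,\ |\delta\xi|=r_0\}>0,\qquad V=1+2\max_K|(F,G)|.$$
Choose $\beta\in(0,1]$ such that
\begin{equation}\label{beta}
T\beta\le\tau/8,\qquad\beta r_0\le c_0/2,\qquad2\beta r_0T/c_0<\min(T,r_0/V).
\end{equation}
Mollify $(F,G)$ and add a small multiple of $(v,-\mu)$. We obtain a Lipschitz pair $(\hat F,\hat G)$ on $K$, within $\beta$ of $(F,G)$, with $\sum_i\hat F_i=0$ and
$$\delta\hat F\cdot\delta v-\delta\hat G\cdot\delta\mu\ge4\gamma|\delta\xi|^2\qquad\text{for some }\gamma>0.$$

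\emph{Step 2: a static network.} We build a game of exponent $2$ on $\mathcal G_N$ and, for each $\xi=(v,\mu)\in K$, a state $(\zeta(\xi),\sigma(\xi))$ with $q=\nabla U(\xi)$ such that
\begin{equation}\label{ports}
\begin{array}{ll}
U_i=v_i,\quad m_i=\mu_i,\quad s_i=-\hat G_i,\quad(\nabla^*J)_i=\hat F_i&\text{at the main nodes},\\[2pt]
s_k=0,\quad(\nabla^*J)_k=0&\text{at the auxiliary nodes}.
\end{array}
\end{equation}
Let $\eta>0$ be small and set $U_0=0$. Fix $r$ and then $b_0$ so large that
$$z_i=\tfrac12(r\mu_i+\hat F_i),\qquad z_{N+i}=b_0-\tfrac12r\mu_i\qquad(1\le i\le N)$$
are positive on $K$.

Main node $i$ is a fixed-rate node with rate $r$, $b=0$ and a small $\Lambda=\theta$. By \eqref{fixed}, this imposes
$$U_{N+i}=v_i+(\hat G_i+\theta\mu_i)/r.$$
Each relay $k$ is a fixed-rate node with rate $1$, $s=0$ and $q=-U_k$. We take $b$ and then $\Lambda$ large, so that $m_{N+i}>r\mu_i+z_{N+i}+\eta$. At these $2N$ nodes, $P=[\eta]$.

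Node $\hat k$ is given by Lemma \ref{gyr} with rate $1$, $s=0$, $\pi=U_k$ and $z=z_k$. We set $U_{\hat k}=-q_1$, so that $q=\nabla U$ on both of its edges. Substituting the values of $U_k$ and $z_k$, we find
\begin{equation}\label{skew}
\sum_kP_{\hat k}=\tfrac12(v\cdot\hat F'-v'\cdot\hat F)-\tfrac12(\hat G\cdot\mu'-\hat G'\cdot\mu)+[2N\eta].
\end{equation}

On the edge from the hub to a node $k\neq*$, put $y_k=U_k$, and let $Y_k$ be the flux for which $(\nabla^*J)_k$ has the value required in \eqref{ports}. Thus $Y_{\hat k}$ is the total outflow of $\hat k$, and
$$Y_i=2z_i-m_{\hat\imath},\qquad Y_{N+i}=m_{N+i}-r\mu_i-m_{\widehat{N+i}}.$$
All these fluxes are positive when $\eta$ is small. The balance at the hub follows from $\sum_i\hat F_i=0$.

The identity $J\cdot\nabla\delta U=\nabla^*J\cdot\delta U$ gives
$$Y\cdot\delta y+\sum_{k\ne0,*}P_k=\hat F\cdot\delta v-\mu\cdot\delta\hat G.$$
Using \eqref{skew}, we deduce
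$$Y\cdot\delta y=\tfrac12\big(\delta\hat F\cdot\delta v-\delta\hat G\cdot\delta\mu\big)+\tfrac12\delta\big(\hat F\cdot v-\hat G\cdot\mu\big)+[4N\eta].$$
For $4N\eta\le\gamma$, this implies \eqref{cyc} with $s=0$ and $M=1$. Lemma \ref{hub}, with $U_*=-q_*$, completes the network.

\emph{Step 3: the game and its limit.} For $\eps\in(0,1]$, keep the data of the main nodes and replace those of the auxiliary nodes by
$$\eps^{-1}\cL(k,\eps\lambda,\mu/\eps),\qquad\eps^{-1}f(k,\mu/\eps).$$
This is again a local game of exponent $2$. Let $b_1$ be an upper bound for all the masses $m_k(\xi)$, and let $m_{\rm aux}=\eps b_1$. We claim that a small enough $\eps$ is suitable.

Suppose not. Then the conclusion fails for a sequence $\eps\to0$ and a sequence of solutions of \eqref{abs}. By Ascoli's theorem, we may assume that these converge uniformly to a solution $(u,m)$, and that $x=(\Pi u,m)$ stays in $K_0$. We extract further subsequences without mention.

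Put $\eps_k=1$ at the main nodes and $\eps_k=\eps$ elsewhere. Write the equilibrium values as $U^\eps_k$ and the equilibrium masses as $\eps_kM^\eps_k$. Let $(u^\eps,m^\eps)$ be their restriction to the main nodes. Then
$$\zeta^\eps=\big((\eps_k\dot U_k^\eps)_k,\nabla U^\eps\big),\qquad\sigma^\eps=(M^\eps,J^\eps)$$
is a state of the network of Step 2, and $\eps_k\dot M^\eps_k=(\nabla^*J^\eps)_k$. Let $\bar J$ be a positive circulation and $\bar\sigma^\eps=(M^\eps(0),\bar J)$. We have
$$\int_0^T(\sigma^\eps-\bar\sigma^\eps)\cdot\zeta^\eps\,dt=\big(m^\eps(T)-m^\eps(0)\big)\cdot g(m^\eps(T)).$$
This is bounded by conservation of mass, so Lemma \ref{apriori} applies. It has the following consequences.
\begin{itemize}
\item $m^\eps$ converges uniformly to some $\tilde m$, and the derivatives converge weakly in $L^1$.
\item $u^\eps$ is bounded in $W^{1,1}$, and $\dot u^\eps dt$ converges weakly-$*$ to a measure $D\tilde u=\dot{\tilde u}\,dt+D^s\tilde u$ on $[0,T]$, with $D^s\tilde u$ singular. Moreover $u^\eps$ converges boundedly and a.e. to $\tilde u(t):=g(\tilde m(T))-D\tilde u((t,T])$.
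\item At an auxiliary node, $U^\eps_k$ is bounded in $L^1$. The mass $\eps M_k^\eps$ is equicontinuous and tends to $0$ in $L^1$, hence uniformly. In particular $\sum_i\tilde m_i$ is constant.
\item At an auxiliary node, $\liminf\eps U_k^\eps(0)\ge0$. To see this, average $\eps U^\eps_k(0)\ge\eps U_k^\eps(t)-\int_0^t(\eps\dot U_k^\eps)_+$ over $t\in(0,h)$, and let $\eps\to0$ and then $h\to0$.
\end{itemize}

Fix $\xi=(v,\mu)\in K$. By \eqref{ports}, the inequality $(\sigma^\eps-\sigma(\xi))\cdot(\zeta^\eps-\zeta(\xi))\ge0$ reads
$$(m^\eps-\mu)\cdot(\dot u^\eps+\hat G(\xi))+(\dot m^\eps-\hat F(\xi))\cdot(u^\eps-v)+\dot W^\eps\ge0,$$
where
$$W^\eps=\eps\sum_{k\text{ auxiliary}}(M^\eps_k-m_k(\xi))(U^\eps_k-U_k(\xi)).$$
We have $W^\eps\to0$ in $L^1$ and $W^\eps(T)\to0$. By the choice of $b_1$, we also have $\liminf W^\eps(0)\ge0$. We may therefore integrate against a nonnegative function in $C^1([0,T])$ and pass to the limit. This gives an inequality between measures on $[0,T]$, whose absolutely continuous and singular parts are
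\begin{equation}\label{minty}
(\tilde m-\mu)\cdot(\dot{\tilde u}+\hat G(\xi))+(\dot{\tilde m}-\hat F(\xi))\cdot(\Pi\tilde u-v)\ge0,\qquad(\tilde m-\mu)\cdot D^s\tilde u\ge0.
\end{equation}
By continuity in $\xi$, the exceptional sets can be chosen independent of $\xi\in K$.

\emph{Step 4: identification.} Let $\Delta=(\Delta_u,\Delta_m)=(\Pi\tilde u,\tilde m)-x$. Put $\theta(t)=r_0/|\Delta(t)|$ if $|\Delta(t)|>r_0$, and $\theta(t)=\frac12$ otherwise. Take $\xi=x+\theta\Delta$ in the first inequality of \eqref{minty}, divide by $1-\theta$ and use \eqref{abs}. We obtain
$$\Delta_m\cdot(\dot{\tilde u}-\dot u)+\dot\Delta_m\cdot(\tilde u-u)\ge\theta^{-1}\mathcal D(x,x+\theta\Delta)-\beta|\Delta|.$$
The second inequality, with $\xi=x$, gives $\Delta_m\cdot D^s\tilde u\ge0$. We integrate both over $[0,T]$. Since $\Delta_m(0)=0$ and $g$ is monotone,
$$0\ge\Delta_m(T)\cdot(\tilde u(T)-u(T))\ge(c_0-\beta r_0)\,\big|\{|\Delta|>r_0\}\big|-\beta r_0T.$$
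By \eqref{beta}, every $t\in[0,T]$ is therefore within $r_0/V$ of a time $t_0$ with $|\Delta(t_0)|\le r_0$.

On the relatively open set $\{|\Delta_m|<3r_0\}$, the point $\mu$ in \eqref{minty} ranges over a neighborhood of $\tilde m(t)$. Hence $D^s\tilde u=0$ there, and $\Delta$ is locally absolutely continuous there. Where $|\Delta|<3r_0$, we may let $\xi$ tend to $x+\Delta$ from any direction, which gives
$$\dot{\tilde u}=-\hat G(x+\Delta),\qquad\dot{\tilde m}=\hat F(x+\Delta),\qquad|\dot\Delta|\le V.$$
Starting from the times $t_0$, we conclude that $|\Delta|\le2r_0$ on all of $[0,T]$. Hence $D^s\tilde u=0$, and these equations hold on $[0,T]$. Integrating the first one backward from $T$ and using Step 1, we get $|\tilde u-u|+|\tilde m-m|\le\tau/2$.

Finally, the positive parts of $\dot u^\eps$ converge weakly in $L^1$. The negative parts then converge weakly-$*$ to a measure without atoms, so the primitives of both converge uniformly. Thus $(u^\eps,m^\eps)\to(\tilde u,\tilde m)$ uniformly, while the auxiliary masses tend to $0$. This contradicts the choice of the sequence.\qed

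\emph{Remark 2: Take a connected undirected graph on $N$ nodes and a positive, symmetric, concave $C^1$ mobility $\theta$. Put $W=\frac12\sum_{\{i,j\}}\theta(m_i,m_j)(u_i-u_j)^2$, $F=\nabla_uW$ and $G=\nabla_mW+\phi(m)$, with $\phi$ continuous and $\delta\phi\cdot\delta m<0$ for $m\ne m'$. This system is strictly monotone. Its congestion depends on both ends of each edge, and $\phi$ need be neither local nor a gradient. Theorem \ref{finite} reproduces its solutions with positive masses by local congestion.}

\section{Universality result on periodic graphs}

\subsection{The effective law}

A \emph{periodic graph} is given by a finite strongly connected directed graph, the cell, in which loops and multiple edges are allowed, and by a shift $\omega_e\in\mathbb Z^d$ for each edge. Its nodes are the pairs $(i,n)\in\cN\times\mathbb Z^d$, and $e$ leads from $(e^-,n)$ to $(e^+,n+\omega_e)$. A local game on the cell is repeated periodically.

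\begin{Definition}[Cell problem]
A cell solution at $\xi=(s,p)\in\R\times\R^d$ is a state $(\zeta,\sigma)$ such that $J$ is a circulation on the cell and, for some $\chi\in\R^\cN$,
\begin{equation}\label{cell}
s_i=s\quad(i\in\cN),\qquad q_e=(\nabla\chi)_e+p\cdot\omega_e\quad(e\in\cE).
\end{equation}
\end{Definition}

The mean density and flux are $\langle\sigma\rangle=(\sum_im_i,\sum_eJ_e\omega_e)$. Whenever $\zeta$ has the form \eqref{cell} and $J$ is a circulation,
\begin{equation}\label{hill}
\sigma\cdot\zeta=\langle\sigma\rangle\cdot\xi.
\end{equation}
Let $\mathcal M$ be the set of continuous maps $A=(A_0,\dots,A_d):\R^{1+d}\to\R_+\times\R^d$ such that $\delta A\cdot\delta\xi\ge0$.

\begin{Lemma}\label{law}
For a local game on a periodic graph, a cell solution exists at every $\xi$, and its component $\sigma$ is unique. The effective law $\bar A(\xi):=\langle\sigma\rangle$ belongs to $\mathcal M$.
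\end{Lemma}

\textit{Proof:}

Define $q$ by \eqref{cell} and let $J_i=m_i\nabla_q\cH(i,q_i,m_i)$. For $\eta\in(0,1]$, the map
$$(\chi,m)\mapsto\Big(\nabla^*J+\eta\chi,\ \big(-s-\cH(i,q_i,m_i)-f(i,m_i)+\eta m_i\big)_i\Big)$$
is continuous and strongly monotone on $\R^\cN\times\R^\cN_+$. The associated variational inequality therefore has a solution \cite[Chapter I]{KS}. This solution gives a state with $s_i=s-\eta m_i$ and $\nabla^*J=-\eta\chi$. In particular $\sum_i\chi_i=0$.

Let $\bar\sigma$ consist of unit masses and a positive circulation. Then
$$(\sigma-\bar\sigma)\cdot\zeta=\langle\sigma-\bar\sigma\rangle\cdot\xi-\eta|m|^2-\eta|\chi|^2+\eta\sum_im_i\le C(1+|\sigma|).$$
By Lemma \ref{basic} (iv) and (ii), $\zeta$ and $\sigma$ are bounded, uniformly in $\eta$ and locally uniformly in $\xi$. So is $\chi$. Letting $\eta\to0$ gives a cell solution.

For two cell solutions, \eqref{hill} gives $\delta\sigma\cdot\delta\zeta=\delta\langle\sigma\rangle\cdot\delta\xi$. Uniqueness and monotonicity follow from Lemma \ref{basic} (i). Continuity follows from the local bound, uniqueness, and the closedness of the set of states.\qed

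A law $A$ defines the macroscopic equation
\begin{equation}\label{macro}
\mathrm{div}_{t,x}\,A(Du)=0\quad\text{in }(0,T)\times\mathbb T^d,\qquad Du=(\partial_tu,\nabla_xu),
\end{equation}
in which $A_0(Du)$ is the density of players.

The corresponding game at scale $\eps=1/n$ has nodes $(i,x)$ with $x\in\eps\mathbb Z^d/\mathbb Z^d$, costs $\cL(i,\eps\lambda,\mu)$ and payoffs $f(i,\mu)$. Masses are measured in units of $\eps^d$. If $U^\eps$ and $M^\eps$ are the equilibrium values and masses, then $\zeta^\eps=(s^\eps,q^\eps)$, $\sigma^\eps=(M^\eps,J^\eps)$ is a state of the cell at each $(t,x)$, where
\begin{equation}\label{micro}
\begin{gathered}
s_i^\eps=\partial_tU^\eps_i,\qquad q^\eps_e(x)=\frac{U^\eps_{e^+}(x+\eps\omega_e)-U^\eps_{e^-}(x)}\eps,\\
\eps\,\partial_tM_i^\eps(x)=\sum_{e^+=i}J_e^\eps(x-\eps\omega_e)-\sum_{e^-=i}J_e^\eps(x).
\end{gathered}
\end{equation}
We extend lattice functions as constants on the cubes $x+[0,\eps)^d$.

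\subsection{Exact realization}

Let $\omega_1,\dots,\omega_d$ be the canonical basis of $\mathbb Z^d$ and $\omega_0=-\sum_{k\ge1}\omega_k$. The cell of the periodic graph $\mathcal P_d$ has the following $d+3$ nodes.
\begin{itemize}
\item The congested nodes $\hat k$, $0\le k\le d$. Node $\hat k$ has two edges to the hub, with shifts $0$ and $\omega_k$.
\item The node $*$, with one edge to the hub, of shift $0$.
\item The hub $0$, with an edge of shift $0$ to each other node and $2d$ loops with shifts $\pm\omega_1,\dots,\pm\omega_d$.
\end{itemize}

\begin{Theorem}[Periodic graphs]\label{exact}
Let $K\subset\R^{1+d}$ be compact. Let $A:K\to(0,\infty)\times\R^d$ be Lipschitz, with $\delta A\cdot\delta\xi\ge4\gamma|\delta\xi|^2$ for some $\gamma>0$. There is a local game of exponent $2$ on $\mathcal P_d$ with the following properties.
\begin{itemize}
\item[(i)] Its effective law satisfies $\bar A=A$ on $K$.
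\item[(ii)] Let $T>0$ and let $u\in C^2([0,T]\times\mathbb T^d)$ solve \eqref{macro}, with $Du$ taking values in the interior of $K$. Give the game at scale $\eps$ the terminal payoffs $u(T,x)$ and the initial masses $m_i^0(x)$, where the $m^0_i$ are any positive continuous functions with sum $A_0(Du(0,\cdot))$. Then $U_i^\eps\to u$ for each $i$, and $\langle\sigma^\eps\rangle\to A(Du)$, in $L^1((0,T)\times\mathbb T^d)$.
\end{itemize}
\end{Theorem}

\textit{Proof:}

(i) The vectors $(1,r\omega_k)$, $0\le k\le d$, form a basis of $\R^{1+d}$. Define $z_k$ by
$$\sum_{k=0}^dz_k(\xi)\,(1,r\omega_k)=\tfrac12A(\xi).$$
As $r\to\infty$, $z_k$ tends uniformly to $A_0/(2d+2)$. Fix $r$ so that all the $z_k$ are positive.

Node $\hat k$ is given by Lemma \ref{gyr} with this $r$, with $s$ the first coordinate of $\xi$, $\pi=p\cdot\omega_k$ and $z=z_k$. Put $\chi_0=0$ and $\chi_{\hat k}=-q_1$, so that \eqref{cell} holds on both edges of $\hat k$. Since $s+r\pi=(1,r\omega_k)\cdot\xi$,
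$$\sum_kP_{\hat k}=\tfrac12(A'\cdot\xi-A\cdot\xi')+[(d+1)\eta].$$

We give the hub the provisional mass $M=A_0-\sum_km_{\hat k}$, which is positive for $\eta$ small. On its edge to $\hat k$, let $y=\chi_{\hat k}$ and let $Y$ be the total outflow of $\hat k$. On the loop of shift $\pm\omega_l$, let
$$y=\pm p_l,\qquad Y=C\pm\frac12\Big(A_l-\sum_krm_{\hat k}\,\omega_k\cdot\omega_l\Big),$$
with $C$ so large that $Y>0$. These fluxes form a circulation, and the mean density and flux are $A$. By \eqref{hill},
$$M\,\delta s+Y\cdot\delta y=A\cdot\delta\xi-\sum_kP_{\hat k}=\tfrac12\,\delta A\cdot\delta\xi+\tfrac12\,\delta(A\cdot\xi)+[(d+1)\eta].$$
For $(d+1)\eta\le\gamma$, this implies \eqref{cyc}. Lemma \ref{hub}, with $\chi_*=-q_*$, yields a cell solution $(\zeta(\xi),\sigma(\xi))$ with $\langle\sigma(\xi)\rangle=A(\xi)$. It is Lipschitz in $\xi\in K$, and $\sigma(\xi)$ is positive.

(ii) As in \cite{LS1}, we compare the equilibrium with the cell solutions along $u$. A cutoff in time avoids the need for prepared data. Put $\bar m=A_0(Du)$, $\zeta^\circ=\zeta(Du)$, $\sigma^\circ=\sigma(Du)$ and
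$$\mathcal D^\eps=(\sigma^\eps-\sigma^\circ)\cdot(\zeta^\eps-\zeta^\circ)\ge0.$$

\emph{Step 1: compactness.} By \eqref{micro},
\begin{equation}\label{energy}
\iint\sigma^\eps\cdot\zeta^\eps=\int M^\eps(T)\cdot U^\eps(T)-\int M^\eps(0)\cdot U^\eps(0).
\end{equation}
Let $\bar\sigma^\eps=(M^\eps(0),\bar J)$, with $\bar J$ a constant positive circulation. Then
$$\iint(\sigma^\eps-\bar\sigma^\eps)\cdot\zeta^\eps=\int(M^\eps(T)-M^\eps(0))\cdot U^\eps(T)$$
is bounded, and Lemma \ref{apriori} applies.

Hence $U^\eps$ is bounded in $L^\infty(0,T;L^1)$. Thanks to the loops, $U_0^\eps$ is bounded in $BV$. Also $U^\eps_i-U_0^\eps=O(\eps)$ in $L^1$. Along a subsequence, all the $U_i^\eps$ converge in $L^1$ to the same $\tilde u\in L^\infty(0,T;L^1)$, and $\sigma^\eps$ converges weakly in $L^1$ to some $\tilde\sigma$.

By \eqref{micro}, the flux of $\tilde\sigma$ is a circulation a.e. Testing the transport equation with $u$ and using \eqref{hill}, we get
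\begin{equation}\label{I}
I:=\lim\int M^\eps(T)\cdot U^\eps(T)=\int\bar m(0)u(0)+\iint\tilde\sigma\cdot\zeta^\circ.
\end{equation}

Let $\hat\sigma(t,x)=(\hat m,\hat J)$ be Lipschitz and zero at $t=0$, with $\hat J$ a circulation at each point. Then
$$\int\hat J\cdot q^\eps=\sum_e\int\frac{\hat J_e(x-\eps\omega_e)-\hat J_e(x)}\eps\,U^\eps_{e^+}(x)\,dx.$$
Integrating also by parts in time, we obtain
\begin{equation}\label{parts}
\lim\iint\hat\sigma\cdot\zeta^\eps=\sum_i\int\hat m_i(T)u(T)-\iint\tilde u\ \mathrm{div}_{t,x}\langle\hat\sigma\rangle.
\end{equation}

\emph{Step 2: masses and fluxes.} Let $\varphi(t)=\min(t/h,1)$ with $0<h<T$. We write $o(1)$ for quantities independent of $\eps$ that vanish as $h\to0$.

The product $\sigma^\eps\cdot\zeta^\eps$ is bounded below. For $t\le h$ we have $U^\eps_i(0)\ge U_i^\eps(t)-\int_0^h(s_i^\eps)_+$, and $(s_i^\eps)_+$ is equi-integrable. Hence \eqref{energy} gives the first line below. The other lines follow from \eqref{I}, \eqref{parts}, \eqref{hill} and \eqref{macro}:
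\begin{align*}
\limsup\iint\varphi\,\sigma^\eps\cdot\zeta^\eps&\le I-\frac1h\int_0^h\!\!\int\bar m(0)\tilde u+o(1),\\
\lim\iint\varphi\,\sigma^\eps\cdot\zeta^\circ&=I-\int\bar m(0)u(0)+o(1),\\
\lim\iint\varphi\,\sigma^\circ\cdot\zeta^\eps&=\int\bar m(T)u(T)-\frac1h\int_0^h\!\!\int\bar m\,\tilde u,\\
\iint\varphi\,\sigma^\circ\cdot\zeta^\circ&=\int\bar m(T)u(T)-\int\bar m(0)u(0)+o(1).
\end{align*}
Therefore
$$\limsup\iint\varphi\,\mathcal D^\eps\le\frac1h\int_0^h\!\!\int(\bar m-\bar m(0))\tilde u+o(1)=o(1).$$
Since $\varphi$ increases when $h$ decreases, $\mathcal D^\eps\to0$ in $L^1(\{t>h\})$ for every $h>0$.

By Lemma \ref{basic} (i) and compactness, $\delta\sigma\cdot\delta\zeta$ has a positive lower bound on every bounded set of pairs of states on which $|\delta\sigma|$ has one. As $(\zeta^\eps,\sigma^\eps)$ is bounded in $L^1$, it follows that $\sigma^\eps\to\sigma^\circ$ in measure. By equi-integrability, the convergence holds in $L^1$.

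\emph{Step 3: values.} Lemma \ref{basic} (iii), applied to $\sigma^\circ+c\,\zeta^\eps/|\zeta^\eps|$ with $c$ small, gives
$$c|\zeta^\eps|\le\mathcal D^\eps+C(1+|\sigma^\eps|).$$
So $\zeta^\eps$ is equi-integrable on $\{t>h\}$, and along a subsequence it has a weak limit $\tilde\zeta$ there. On this set $\tilde u\in W^{1,1}$ and $\tilde u(T)=u(T)$. By \eqref{parts}, $\sigma(\xi)\cdot\tilde\zeta=A(\xi)\cdot D\tilde u$ a.e., for all $\xi\in K$. For such a $\xi$,
$$0\le(\sigma^\eps-\sigma(\xi))\cdot(\zeta^\eps-\zeta(\xi))=\mathcal D^\eps+(\sigma^\eps-\sigma^\circ)\cdot(\zeta^\circ-\zeta(\xi))+(\sigma^\circ-\sigma(\xi))\cdot(\zeta^\eps-\zeta(\xi)).$$
In the limit, $(A(Du)-A(\xi))\cdot(D\tilde u-\xi)\ge0$ a.e., for all $\xi\in K$. Choose $\xi=Du+\theta(D\tilde u-Du)$ with $\theta\in(0,1)$ so small that $\xi\in K$. Strong monotonicity forces $D\tilde u=Du$, hence $\tilde u=u$. The limits do not depend on the subsequence, so the whole sequence converges.\qed

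\emph{Remark 3: Consider an extended mean field game
$$\partial_tu+H(\nabla_xu,m)=0,\qquad\partial_tm+\mathrm{div}_xB(\nabla_xu,m)=0,$$
with $H$ and $B$ of class $C^1$ on $\R^d\times(0,\infty)$. The uniqueness condition of \cite{LS2} (see \cite[(1.1)]{Mu}) is
$$H_m<0,\qquad-4H_m\,D_pB>(B_m-\nabla_pH)\otimes(B_m-\nabla_pH).$$
It says that the Jacobian matrix of $(m,p)\mapsto(-H,B)$ has a positive definite symmetric part. On a compact box, $(p,m)\mapsto\xi=(-H,p)$ is then bi-Lipschitz, and $A(\xi)=(m,B)$ satisfies the hypotheses of Theorem \ref{exact}. Every $C^2$ solution with $m>0$ is therefore a limit of equilibria. Taking $B=Cp$ with $C$ large, we also see that any $C^1$ function $H$ with $H_m<0$, convex in $p$ or not, is an effective Hamiltonian on any given compact box.}

\section{The critical exponent}

Let $\mathcal C_\alpha$ be the closure, for locally uniform convergence, of the set of effective laws of all games of exponent $\alpha$ on all $\mathbb Z^d$-periodic graphs. By Lemma \ref{law}, no local game leads outside $\mathcal M$.

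\begin{Theorem}[Closure]\label{closure}
For every $d\ge1$:
\begin{itemize}
\item[(i)] $\mathcal C_2=\mathcal M$, and the single graph $\mathcal P_d$ suffices.
\item[(ii)] $\mathcal C_0$ is the set of gradients of convex $C^1$ functions of $(s,p)$ that are nondecreasing in $s$.
\item[(iii)] For $0<\alpha<2$, $\mathcal C_\alpha\neq\mathcal M$. More precisely, every $A\in\mathcal C_\alpha$ satisfies, for all $\xi_1,\xi_2,\xi_3$ and with $\xi_4=\xi_1$,
\begin{equation}\label{angle}
\sum_{k=1}^3A(\xi_k)\cdot(\xi_k-\xi_{k+1})\ge-C_\alpha\sum_{k=1}^3(A(\xi_k)-A(\xi_{k+1}))\cdot(\xi_k-\xi_{k+1}),
\end{equation}
where $C_\alpha=4+\max\big(1,\frac\alpha{2-\alpha}\big)$.
\end{itemize}
\end{Theorem}

Inequality \eqref{angle} is a variant of the angle-boundedness condition of \cite{BB}.

\textit{Proof:}

(i) The set $\mathcal M$ is closed, so $\mathcal C_2\subset\mathcal M$. Given $A\in\mathcal M$, mollify it at scale $1/n$ and add $n^{-2}(s+n+1,p)$. The resulting maps converge locally uniformly to $A$, and the $n$-th one satisfies the hypotheses of Theorem \ref{exact} on the ball of radius $n$.

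(ii) For $\alpha=0$ we have $Q\ge0$, hence $P\ge\delta\Phi$ at each node. Summing over the nodes and using \eqref{hill}, we see that $\bar A$ is cyclically monotone. This property passes to limits. A cyclically monotone map is contained in the subdifferential of a convex function \cite[Theorem 24.8]{Ro}. If the map is continuous and defined everywhere, it is the gradient of this function.

Conversely, if $A$ is such a gradient, the approximations used in (i) are gradients of smooth strongly convex functions $\Psi$, so that
$$\nabla\Psi(\xi)\cdot\delta\xi\ge\delta\Psi+\gamma|\delta\xi|^2$$
for some $\gamma>0$. We repeat the proof of Theorem \ref{exact} (i) without the congested nodes. The inequality above is then \eqref{cyc}, and the resulting game has no congestion.

(iii) Consider three states at one node, with the notation of Lemma \ref{two}. Write $Q_{kl}$ for the value of $Q$ at the pair $(k,l)$, and $S_{kl}=Q_{kl}+Q_{lk}$. We claim that
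\begin{equation}\label{three}
Q_{12}+Q_{23}+Q_{31}\ge-C_\alpha(S_{12}+S_{23}+S_{31}).
\end{equation}
After a cyclic permutation, $m_3$ is the largest mass, and we may assume $m_3>0$.

Let $z(m)=\int_0^ma\,d\rho$. Since $a$ and $\rho$ are nondecreasing, $a\,\delta\rho\ge\delta z$, and so $Q\ge(w+w')\,\delta z$. Summing over the cycle gives
\begin{equation}\label{area}
Q_{12}+Q_{23}+Q_{31}\ge(z_1-z_3)(w_2-w_3)-(z_2-z_3)(w_1-w_3).
\end{equation}
From \eqref{QQ} and $w+w'\ge\frac14|\delta j|^2$ we get, for $k=1,2$,
$$S_{k3}\ge\tfrac14m_3|j_k-j_3|^2,\qquad S_{k3}\ge w_3(a_3-a_k)(\rho_3-\rho_k).$$
Put $\theta=\min(1,\frac{2-\alpha}\alpha)>0$. The function $a\rho^{-(2-\alpha)/\alpha}=m/(\kappa+m)$ is nondecreasing. Hence $a_k/a_3\le(\rho_k/\rho_3)^\theta$, and by concavity
$$a_3-a_k\ge\theta\,a_3(\rho_3-\rho_k)/\rho_3.$$
For $\{k,l\}=\{1,2\}$, Young's inequality and $a_3\rho_3=m_3$ now give
\begin{align*}
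|w_k-w_3|(z_3-z_l)&\le\big(|j_3||j_k-j_3|+\tfrac12|j_k-j_3|^2\big)\,a_3(\rho_3-\rho_l)\\
&\le m_3|j_k-j_3|^2+w_3a_3\frac{(\rho_3-\rho_l)^2}{\rho_3}\ \le\ 4S_{k3}+\theta^{-1}S_{l3}.
\end{align*}
Together with \eqref{area}, this proves \eqref{three}.

By \eqref{PQ}, the cyclic sum of $P$ is at least that of $Q$, and $P_{kl}+P_{lk}\ge S_{kl}$. Hence \eqref{three} also holds with $P$ in place of $Q$ on both sides. We apply it to three cell solutions, sum over the nodes and use \eqref{hill}. This gives \eqref{angle} for effective laws, and therefore for their limits.

Finally, let $R\ne0$ be a skew-symmetric matrix of norm at most $1$. On the unit ball, consider
$$A(\xi)=(2,0)+R\xi+\eta\xi,\qquad0<\eta<1.$$
By Theorem \ref{exact}, $A$ is the restriction of an element of $\mathcal M$. Take $\xi_3=0$ and $\xi_1,\xi_2$ with $R\xi_1\cdot\xi_2>0$. The left-hand side of \eqref{angle} is $-R\xi_1\cdot\xi_2+O(\eta)$, and the right-hand side is $O(\eta)$. For $\eta$ small, this element of $\mathcal M$ is not in $\mathcal C_\alpha$.\qed

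\end{document}
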